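\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cmll}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\from}{\mathrel{\circ\!\!-}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\LOone}{LO$_{\one}$}

\title{Approximating Provability in Propositional LO and Petri Nets\\
with Linearly Many Copies of the Goal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study provability in the propositional linear logic programming language LO when the goal may be repeated. Let $M$ be the number of conjuncts in the clause bodies of a program in flat form; it is linear in the length of the program. We prove that if a goal follows from the program in {\L}ukasiewicz logic, then $M$ copies of it have an LO proof of at most exponential height. The number $M$ is optimal. Hence a coNP test tells provable goals from goals whose $M$ copies are unprovable, while with $M^{1-\varepsilon}$ copies the task is 2EXPTIME-hard.

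As a first application we show that Disjunctive Logic Programming is a complete abstraction of all flat propositional LO programs, which answers a question of Bozzano, Delzanno and Martelli. For Petri nets, we approximate the least number of copies of a marking needed to cover a target, within a linear factor and in polynomial time. We also treat reachability in nets with $M$ transitions, replicating both source and target. Reachable instances are separated in NP from those that are unreachable with $M$ copies, and in coNP from those that are unreachable with $4M^4$ copies.
\end{abstract}

\section{Introduction}

Linear logic programming extends Horn clauses with resources that are consumed when they are used. In the language LO \cite{AP91} a goal is a multiset, a clause rewrites a part of it, and the connective $\with$ splits a computation into branches that must all succeed. Propositional LO contains the coverability problem of Petri nets. Its extension \LOone{} by the constant $\one$ contains their reachability problem.

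Bozzano, Delzanno and Martelli \cite{BDM02} gave a terminating bottom-up evaluation for propositional LO and proposed it as a verification method. Since exact evaluation is costly, they also suggested two approximations. One uses linear constraints. The other forgets multiplicities, and turns LO into Disjunctive Logic Programming (DLP). They proved the latter complete for programs without $\with$ and left the general case open.

The cost of exact evaluation is now known. Provability in LO amounts to state reachability in alternating vector addition systems, which is 2EXPTIME-complete \cite{CS14}. Coverability is EXPSPACE-complete \cite{Lip76,Rac78}, and reachability is Ackermann-complete \cite{LS19,CO21,Ler21}. Cheap relaxations exist, such as DLP and continuous Petri nets \cite{FH15}, but they describe what can be done with an unlimited number of copies of the goal. When they succeed, exponentially many copies may be needed.

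In this paper we show that a \emph{linear} number of copies is enough to remove most of the complexity. The relevant parameter $M$ is the number of conjuncts in the clause bodies of a flat program. For a Petri net it is the number of transitions, plus the number of targets to be covered. All programs are propositional. Our results are the following.

We interpret LO in {\L}ukasiewicz logic, where a model is a single linear inequality. This semantics is sound. Our main theorem says that it is complete up to $M$ copies: if $A$ is true in every model, then $M$ copies of $A$ are provable. Thus, whenever $M$ copies of $A$ are unprovable, one linear inequality shows that $A$ is unprovable. A similar statement holds for finite failure.

The theorem yields a threshold. Telling provable goals from goals whose $M$ copies are unprovable can be done in coNP. With $M^{1-\varepsilon}$ copies, for any fixed $\varepsilon>0$, it is 2EXPTIME-hard. The theorem also yields the completeness of DLP, with an explicit bound on the number of copies, and a polynomial-time approximation algorithm for coverability.

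Finally we consider the constant $\one$, where the final marking must be replicated too. If a Petri net can reach $B$ from $A$, then it can reach $M$ copies of $B$ from $M$ copies of $A$ in at most exponentially many steps. The table summarizes the complexity results. Its last column refers to telling positive instances from those that are negative with the stated number of copies.

\begin{center}\small
\begin{tabular}{lll}
\hline
Problem & Exact & With copies\\
\hline
LO provability & 2EXPTIME-complete & coNP with $M$; 2EXPTIME-hard with $M^{1-\varepsilon}$\\
Petri net coverability & EXPSPACE-complete & P with $M$\\
Petri net reachability & Ackermann-complete & NP with $M$; coNP with $4M^4$\\
\LOone{} provability & undecidable & undecidable with any number\\
\hline
\end{tabular}
\end{center}

\paragraph{Plan of the paper.}
Sections \ref{prelim} and \ref{lo} fix the notation and the language. Section \ref{luk} defines the many-valued semantics, and Section \ref{main} proves the main theorem. The threshold is established in Section \ref{threshold}. Sections \ref{dlp} and \ref{petri} contain the applications to DLP and to coverability, and Section \ref{reach} deals with $\one$. Related works and open problems are discussed in Sections \ref{related} and \ref{conclusions}.

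\section{Preliminaries}
\label{prelim}

Let $\Sigma$ be a set of $n$ atoms. A \emph{fact} is a multiset over $\Sigma$, that is, a vector in $\Nat^\Sigma$. Sums and inequalities of vectors are componentwise, and $NA$ consists of $N$ copies of $A$. A vector is \emph{supported on} a set if it vanishes outside that set, and $1_e$ is the unit vector of the coordinate $e$. Numbers are written in binary. The words \emph{polynomial} and \emph{exponential} ($2^{\mathrm{poly}}$) refer to the length of the input.

We use the following standard results \cite{Sch86}. Linear programs can be solved, and affine hulls of rational polyhedra computed, in polynomial time. The same holds for testing whether a rational affine space contains an integer point. If a system of rational linear inequalities has a real (integer) solution, then it has a rational (integer) solution whose length is polynomial in the number of unknowns and in the greatest length of an inequality. We call this the \emph{small solution property}.

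Two further results are needed only in Theorem \ref{conp}. The \emph{width} of a polytope $Q$ along $u$ is $\max_{x\in Q}u\cdot x-\min_{x\in Q}u\cdot x$.

\begin{proposition}[Flatness theorem {\cite[Ch.~VII]{Bar02}}]\label{flatness}
A full-dimensional polytope in $\mathbb{R}^d$ without integer points has width at most $d^{5/2}$ along some nonzero integer vector.
\end{proposition}

\begin{proposition}[Frank and Tardos {\cite[\S3]{FT87}}]\label{ft}
Given $u\in\mathbb{Q}^d$ and a positive integer $K$, one can compute in polynomial time at most $d$ integer vectors $v_i$, of length polynomial in $d$ and $\log K$, with two properties. First, $u$ is in their linear span. Second, every integer vector $b$ with $\|b\|_1\le K$ and $u\cdot b=0$ satisfies $v_i\cdot b=0$ for all $i$.
\end{proposition}

\section{The Language LO}
\label{lo}

\emph{Goals} are built from atoms and $\top$ by $\parr$ and $\with$. We identify $a_1\parr\cdots\parr a_k$ with the fact $a_1+\cdots+a_k$. A \emph{program} $P$ is a finite nonempty set of clauses $H\from G$, where $H$ is a nonempty fact and $G$ is a goal. A \emph{context} $\Delta$ is a multiset of goals. Provability is defined by the following rules, in which $X$ is a fact:
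\[
\frac{}{P\Rightarrow\top,\Delta}\qquad
\frac{P\Rightarrow G_1,G_2,\Delta}{P\Rightarrow G_1\parr G_2,\Delta}\qquad
\frac{P\Rightarrow G_1,\Delta\quad P\Rightarrow G_2,\Delta}{P\Rightarrow G_1\with G_2,\Delta}\qquad
\frac{P\Rightarrow G,X}{P\Rightarrow H+X}\ (H\from G\in P).
\]
The last rule is called \emph{backchaining}. The set $O(P)$ of provable facts is upward closed \cite{BDM02}.

\begin{definition}[Flat programs and slots]
A program is \emph{flat} if its clauses have the form $H\from D_1\with\cdots\with D_r$, with nonempty facts $D_i$. The case $r=0$ stands for the \emph{unit clause} $H\from\top$. A clause with $r\ge1$ has one \emph{slot} $e$ for each conjunct $D_i$, and we put
\[
H_e=H,\qquad D_e=D_i,\qquad \delta_e=D_e-H_e .
\]
A unit clause has one \emph{unit slot} $e$, with $H_e=H$ and $D_e=0$. The total number of slots is denoted by $M$.
\end{definition}

For a flat program, $O(P)$ is the least fixpoint of the operator of \cite{BDM02},
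\[
T_P(I)=\{H+X\mid H\from D_1\with\cdots\with D_r\in P,\ X\in\Nat^\Sigma,\ D_i+X\in I\text{ for all }i\}.
\]
The set $T_P^k(\emptyset)$ consists of the facts that have a proof of \emph{height} at most $k$, that is, with at most $k$ backchaining steps on each branch.

\begin{proposition}\label{flatten}
For every program $P$ there is a flat program, with a number of slots linear in the length of $P$, that proves the same facts over $\Sigma$.
\end{proposition}
\begin{proof}
Introduce a new atom $[G]$ for each subformula $G$ of a body that is $\top$ or a conjunction. Put $G^\flat=[G]$ for these formulas, $a^\flat=a$, and $(G_1\parr G_2)^\flat=G_1^\flat+G_2^\flat$. The flat program has the clauses $H\from G^\flat$ for $H\from G\in P$, together with $[G_1\with G_2]\from G_1^\flat\with G_2^\flat$ and $[\top]\from\top$. Each inference from $P$ is simulated by at most one backchaining step of the new program.

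For the converse, observe that the first three rules decompose a context into a set of facts that does not depend on the order of decomposition. The context is provable exactly when all these facts are. Hence backchaining is admissible with an arbitrary context in place of $X$. Replacing each $[G]$ by $G$ therefore turns every step of the new program into an admissible inference from $P$.
\end{proof}

From now on programs are flat. A compound goal $G$ is handled by adding, before flattening, a clause $s\from G$ with a new atom $s$.

\section{A Many-valued Semantics for LO}
\label{luk}

In {\L}ukasiewicz logic truth values lie in $[0,1]$. The connective $\parr$ is addition truncated at $1$, $\with$ is the minimum, and $\top$ is $1$. A clause holds when the value of its head is at least that of its body. If the truncation is postponed, this reads as follows.

\begin{definition}[Models]
A \emph{weighting} is a map $\lambda:\Sigma\to\mathbb{R}_{\ge0}$, extended linearly to vectors. It is a \emph{model} of $P$ if every clause $H\from D_1\with\cdots\with D_r$ satisfies
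\[
\lambda(H)\ge1\qquad\text{or}\qquad\lambda(D_i)\le\lambda(H)\ \text{ for some }i .
\]
We write $L(P)$ for the set of facts $A$ such that $\lambda(A)\ge1$ in every model.
\end{definition}

\begin{proposition}[Soundness]\label{sound}
If $\lambda$ is a model, then $\{X\mid\lambda(X)\ge1\}$ is closed under $T_P$. Hence $O(P)\subseteq L(P)$.
\end{proposition}
\begin{proof}
If $\lambda(H+X)<1$ for the head $H$ of a clause, then $\lambda(H)<1$. So the clause has a conjunct $D_i$ with $\lambda(D_i+X)\le\lambda(H+X)<1$.
\end{proof}

\begin{example}
Let $P$ consist of $a\from b\with c$, $\ b\parr b\from\top$ and $c\parr c\from\top$. Its least model gives each atom the weight $1/2$, so $2a\in L(P)$. The fact $2a$ is unprovable, because every attempt has a branch that ends in $b+c$. The fact $3a$ is provable.
\end{example}

\section{Completeness up to $M$ Copies}
\label{main}

Fix a program $P$ and a fact $A$. To prove $MA$ we assign one copy of $A$ to each slot $e$, and regard this copy as a fractional mixture of $A$, $H_e$ and $D_e$. The mixtures are only bookkeeping: the current goal is always a fact that dominates their sum. Linear programming lets us change the mixtures until some clause has a whole head in each of its slots. We then backchain over that clause, and each branch is charged to its own slot.

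\begin{lemma}\label{farkas}
Let $R$ and $U$ be disjoint sets of slots, where $R$ contains no unit slot. One of the following holds:
\begin{enumerate}
\item[i)] there are reals $z_e\ge0$, for $e\in R\cup U$, with
\[
\sum_{e\in U}z_e=1\qquad\text{and}\qquad A+\sum_{e\in R}z_e\delta_e\ \ge\ \sum_{e\in U}z_eH_e;
\]
\item[ii)] there is a weighting $\lambda$ with $\lambda(A)<1$, with $\lambda(\delta_e)\le0$ for $e\in R$, and with $\lambda(H_e)\ge1$ for $e\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $U$ is empty, $\lambda=0$ satisfies ii). Otherwise consider the polyhedron of all vectors
\[
A+\sum_{e\in R}z_e\delta_e-\sum_{e\in U}z_eH_e-s,\qquad z\ge0,\quad s\ge0,\quad \sum_{e\in U}z_e=1 .
\]
If it contains $0$, we have i). If not, some linear form $\lambda$ is negative on all of it. Since $s$ and the $z_e$ with $e\in R$ are unbounded, $\lambda\ge0$ and $\lambda(\delta_e)\le0$ for $e\in R$. The choice $s=0$, $z=1_e$ gives $0\le\lambda(A)<\lambda(H_e)$ for each $e\in U$. Dividing $\lambda$ by $\min_{e\in U}\lambda(H_e)$ gives ii).
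\end{proof}

Call such a pair $(R,U)$ a \emph{selection} if every clause has a slot in $R\cup U$. For a selection, the weighting in ii) is a model. So if $A\in L(P)$, every selection satisfies i). In that case we fix one solution $z$ for each selection, and an integer $Z$ that bounds all the sums $\sum_e z_e$. By the small solution property we can take $Z$ at most exponential.

\begin{definition}[Ledger]
A \emph{ledger} $\ell$ assigns to each slot $e$ two reals $h_e,d_e\ge0$ with $h_e+d_e\le1$, where $d_e=0$ for unit slots. Its \emph{value} and its \emph{potential} are
\[
V(\ell)=\sum_e\bigl(h_eH_e+d_eD_e+(1-h_e-d_e)A\bigr),\qquad
\Phi(\ell)=\sum_e\bigl(h_e+Z(1-h_e-d_e)\bigr).
\]
A clause is \emph{ready} in $\ell$ if $h_e=1$ for all its slots.
\end{definition}

\begin{lemma}\label{rebalance}
Let $A\in L(P)$. For every ledger $\ell$ there is a ledger $\ell'$ in which some clause is ready, with $V(\ell')\le V(\ell)$ and $\Phi(\ell')\le\Phi(\ell)$.
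\end{lemma}
\begin{proof}
Suppose that no clause is ready. In each clause choose a slot $e$ with $h_e<1$. Put it in $R$ if $d_e>0$, and in $U$ if $d_e=0$. This is a selection; let $z$ be its solution. Let $t$ be the largest real such that
\[
tz_e\le d_e\quad(e\in R),\qquad tz_e\le1-h_e\quad(e\in U).
\]
It is positive, and it is finite because $z\neq0$. Increase $h_e$ by $tz_e$ for $e\in R\cup U$, and decrease $d_e$ by $tz_e$ for $e\in R$. The result is a ledger. The value changes by
\[
t\Bigl(\sum_{e\in U}z_eH_e-A-\sum_{e\in R}z_e\delta_e\Bigr)\le0,
\]
and the potential changes by $t(\sum_ez_e-Z)\le0$.

No $h_e$ decreases and no $d_e$ increases. By the maximality of $t$, some positive $d_e$ becomes $0$ or some $h_e<1$ becomes $1$. The operation can therefore be repeated at most $2M$ times, and when it stops a clause is ready.
\end{proof}

\begin{lemma}\label{fire}
Let a clause with head $H$ be ready in $\ell$, and let $X\ge V(\ell)$ be a fact. Then $X\ge H$. For each non-unit slot $e$ of the clause there is a ledger $\ell_e$ with $X+\delta_e\ge V(\ell_e)$ and $\Phi(\ell_e)=\Phi(\ell)-1$.
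\end{lemma}
\begin{proof}
All summands of $V(\ell)$ are nonnegative and one of them is $H$. Obtain $\ell_e$ by changing $(h_e,d_e)$ from $(1,0)$ to $(0,1)$. This adds $\delta_e$ to the value and subtracts $1$ from the potential.
\end{proof}

\begin{theorem}[Completeness up to $M$ copies]\label{complete}
Let $P$ be a flat propositional LO program with $M$ slots. If $A\in L(P)$, then $MA\in O(P)$, and $MA$ has a proof of at most exponential height.
\end{theorem}
\begin{proof}
We show by induction on $k$ that if $X\ge V(\ell)$ is a fact and $\Phi(\ell)<k+1$, then $X\in T_P^k(\emptyset)$. By Lemma \ref{rebalance} we may assume that a clause is ready in $\ell$. Then $\Phi(\ell)\ge1$, so the case $k=0$ is vacuous. Let $k>0$. By Lemma \ref{fire} the clause applies to $X$, and by the inductive hypothesis all its premises $X+\delta_e$ lie in $T_P^{k-1}(\emptyset)$. (A unit clause has none.) Hence $X\in T_P^k(\emptyset)$.

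The ledger whose entries are all zero has value $MA$ and potential $MZ$. Thus $MA$ has a proof of height at most $MZ$.
\end{proof}

\begin{example}[Optimality]
Take the $M$ unit clauses $Ma_i\from\top$, for $1\le i\le M$, and $A=a_1+\cdots+a_M$. Every model has $\lambda(a_i)\ge1/M$, so $A\in L(P)$. No clause applies to $(M-1)A$. So for no value of $M$ can the number of copies be lowered.
\end{example}

By Proposition \ref{sound}, $L(P)$ is an intersection of half-spaces closed under $T_P$. The least convex set of facts closed under $T_P$, which is the best result that an analysis in the style of \cite{CH78} can return, thus lies between $O(P)$ and $L(P)$. It is therefore also exact up to $M$ copies.

The same argument applies to negation as failure. Say that $A$ \emph{finitely fails} if $A\notin T_P^k(\Nat^\Sigma)$ for some $k$. Call a model \emph{strict} if every clause satisfies $\lambda(H)\ge1$, or $\lambda(D_i)<\lambda(H)$ for some $i$. A strict model is at once an invariant and a ranking function.

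\begin{theorem}[Finite failure]
If some strict model has $\lambda(A)<1$, then $A$ finitely fails. If $MA$ finitely fails, then some strict model has $\lambda(A)<1$.
\end{theorem}
\begin{proof}
Given a strict model, let $\eta>0$ be a lower bound on the positive differences $\lambda(H)-\lambda(D_i)$. By induction on $k$, no fact of weight below $\min(1,k\eta)$ lies in $T_P^k(\Nat^\Sigma)$. This proves the first claim.

Suppose now that no strict model has $\lambda(A)<1$. Let $(R,U)$ be a selection that violates i) of Lemma \ref{farkas}, and take $\lambda$ as in ii). We claim that some nonzero $z\ge0$ supported on $R$ has $\sum_e z_e\delta_e\ge0$. Otherwise, separating $0$ from the polyhedron of all $\sum_{e\in R}z_e\delta_e-s$ with $z,s\ge0$ and $\sum_e z_e=1$ gives a weighting $\lambda'$ with $\lambda'(\delta_e)<0$ on $R$ (take $\lambda'=0$ if $R$ is empty). For small $\varepsilon>0$, $\lambda+\varepsilon\lambda'$ would be a strict model giving $A$ a weight below $1$.

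Such a $z$ can be used in the operation of Lemma \ref{rebalance}, which again does not increase the value. So Lemmas \ref{rebalance} and \ref{fire} hold without their claims about $\Phi$. The set $J$ of facts that dominate the value of some ledger then satisfies $J\subseteq T_P(J)$. It contains $MA$, so $MA$ does not finitely fail.
\end{proof}

\section{A Complexity Threshold for LO}
\label{threshold}

Let $f$ map positive integers to positive integers. A set of pairs $(P,A)$ is an \emph{$f$-separator} if it contains every pair with $A\in O(P)$, and only pairs with $f(M)A\in O(P)$.

For the lower bound we need the following result. An \emph{alternating vector addition system} has finitely many states and counters ranging over $\Nat$. A rule $q\xrightarrow{u}q'$ adds the integer vector $u$ to the counters. A rule $q\to q_1\wedge q_2$ opens two branches with the current counter values. It is 2EXPTIME-complete to decide whether, from a given state with zero counters, there is a finite computation tree all of whose leaves are in a given state $q_f$ \cite{CS14}. Write $u=u^+-u^-$ with $u^+,u^-\ge0$ of disjoint supports. The clauses $q+u^-\from q'+u^+$, $\ q\from q_1\with q_2$ and $q_f\from\top$ then reduce this problem to provability in flat LO.

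\begin{theorem}[Threshold]
For flat propositional LO programs:
\begin{enumerate}
\item[i)] if $f(M)\ge M$ for all $M$, there is an $f$-separator in coNP;
\item[ii)] for every $f$, every $f$-separator is coNP-hard;
\item[iii)] if $f(M)=\lceil M^{1-\varepsilon}\rceil$ with $\varepsilon>0$ fixed, every $f$-separator is 2EXPTIME-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
i) By Proposition \ref{sound} and Theorem \ref{complete}, the pairs with $A\in L(P)$ form a separator. To show that $A\notin L(P)$, guess one inequality for each clause, and test by linear programming whether they are consistent with $\lambda\ge0$ and $\lambda(A)<1$.

ii) Given a formula in disjunctive normal form over $x_1,\dots,x_k$, take an atom for each literal and further atoms $s_i$. Take the clauses $s_i\from x_i\with\bar x_i$, and for each disjunct a unit clause whose head is its set of literals. If the formula is valid, $A=s_1+\cdots+s_k$ is provable. Otherwise fix a falsifying assignment. Give weight $1$ to the false literals and weight $0$ to all other atoms. This is a model with $\lambda(A)=0$, so no multiple of $A$ is provable.

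iii) Let $P$ have $M$ slots and let $A$ be nonempty. Fix an integer $k\ge1/\varepsilon$ and put $C=(M+1)^k$. Take copies $(P_i,A_i)$ of $(P,A)$, for $1\le i\le C$, over disjoint signatures $\Sigma_i$. Let $P'$ consist of all the $P_i$ and the clause
\[
s\from A_1\with\cdots\with A_C ,
\]
where $s$ is new. It has $M'=(M+1)^{k+1}$ slots, and $f(M')\le C$. If $A\in O(P)$, then $s\in O(P')$.

Suppose that $A\notin O(P)$. Let $W$ be the set of facts $js+\sum_{i\in I}X_i$ such that $j+|I|\le C$ and each $X_i$ is a fact over $\Sigma_i$ outside $O(P_i)$. Every backchaining step from a member of $W$ has a premise in $W$. For a clause of $P_i$ this holds because $X_i$ is unprovable. For the new clause we have $j\ge1$, so there is an $i\notin I$, and we take the conjunct $A_i$. Hence no member of $W$ is provable, and in particular $Cs\notin O(P')$.

Thus $(P',s)$ belongs to a given $f$-separator exactly when $A\in O(P)$. The construction takes polynomial time.
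\end{proof}

\section{An Application of the Semantics: Completeness of DLP}
\label{dlp}

The abstraction $\alpha$ of \cite{BDM02} replaces each multiset by its underlying set, interpretations being identified with their upward closures. For an upward closed $I$ this means
\[
\alpha(I)=\{A\mid NA\in I\text{ for some }N\ge1\}.
\]
The abstract operator $T_P^\#=\alpha\circ T_P$ corresponds to the fixpoint operator of DLP \cite{MRL91}. It is shown in \cite{BDM02} that $\alpha(O(P))\subseteq\lfp(T_P^\#)$, with equality when every body has at most one conjunct. Equality is what is called \emph{completeness} of the abstraction.

\begin{theorem}[DLP is a complete abstraction]\label{dlpcomplete}
Every flat propositional LO program satisfies $\alpha(O(P))=\lfp(T_P^\#)$. More precisely, let every head have at most $w$ atoms, counted with multiplicity. If $A\in\lfp(T_P^\#)$, then $Mw^nA\in O(P)$.
\end{theorem}
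\begin{proof}
Suppose that $Mw^nA\notin O(P)$. By Theorem \ref{complete} some model has $\lambda(A)<w^{-n}$. Put $S_j=\{a\in\Sigma\mid\lambda(a)<w^{-j}\}$. In the chain $S_0\supseteq\cdots\supseteq S_{n+1}$ we have $S_j=S_{j+1}$ for some $j\le n$. Let $J$ be the set of facts that contain an atom outside $S_j$. It is upward closed, $\alpha(J)=J$, and $A\notin J$.

Let $H$ be the head of a clause and let $H+X\notin J$. All atoms of $H$ lie in $S_{j+1}$, so $\lambda(H)<w^{-j}\le1$. The clause therefore has a conjunct with $\lambda(D_i)<w^{-j}$. All atoms of $D_i$ lie in $S_j$, so $D_i+X\notin J$. This shows that $T_P(J)\subseteq J$. Hence $\lfp(T_P^\#)\subseteq J$, and $A\notin\lfp(T_P^\#)$.
\end{proof}

The factor $w^n$ is necessary. With the clauses $wa_i\from a_{i+1}$ for $i<n$ and $wa_n\from\top$, the fact $Na_1$ is provable exactly when $N\ge w^n$. So DLP can be off by exponentially many copies, whereas $L(P)$ is never off by more than $M$.

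\section{Other Applications: Coverability in Petri Nets}
\label{petri}

A flat program without $\with$ is a Petri net with a set of targets. Atoms are places, facts are markings, a clause $H_e\from D_e$ is a transition that consumes $H_e$ and produces $D_e$, and the heads of unit clauses are the targets. A marking is provable exactly when it can reach a marking that covers a target. Empty presets and postsets can be avoided by adding a place with one token that every transition reads. For a real vector $x$ indexed by transitions, put $\delta(x)=\sum_ex_e\delta_e$.

In this language Theorem \ref{complete} says the following. If no target can be covered from $MA$, then there is a single inequality $\lambda(X)<1$ that holds at $A$, is preserved by every transition, and excludes all markings that cover a target.

Let $\mu(A)$ be the least $N\ge1$ such that $NA$ is provable, or $\infty$ if there is none. When $A$ describes one process, $\mu(A)$ is the size of the smallest system that exhibits an error.

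\begin{theorem}[Approximation of coverability]\label{cover}
For Petri nets with $M$ transitions and targets in total, the following can be done in polynomial time:
\begin{enumerate}
\item[i)] accept or reject $A$, accepting whenever $A$ is provable and only if $MA$ is provable;
\item[ii)] decide whether $\mu(A)$ is finite and, if so, compute $N$ with $N\le\mu(A)\le MN$;
\item[iii)] if $M^2A$ is unprovable, compute a model with $\lambda(A)<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Start with $F=\emptyset$. Add a clause $e$ to $F$ whenever $A+\delta(x)\ge H_e$ for some real $x\ge0$ supported on the transitions already in $F$. Accept if a unit clause is added. This takes at most $M^2$ linear programs.

By induction along a proof of $A$, every clause that it uses is added to $F$. So provable facts are accepted. Now let $\lambda$ be a model with $\lambda(A)<1$. By induction on the order of addition, each $e\in F$ has $\lambda(H_e)\le\lambda(A+\delta(x))<1$, and is therefore a transition with $\lambda(\delta_e)\le0$. So $A$ is rejected. Accepted facts thus lie in $L(P)$, and Theorem \ref{complete} applies.

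ii) By Theorem \ref{dlpcomplete}, $\mu(A)$ is either infinite or at most $Mw^n$. Acceptance is monotone in $A$. Find by binary search the least positive $N\le Mw^n$ such that $NA$ is accepted. If there is none, $\mu(A)=\infty$. Otherwise $N\le\mu(A)\le MN$ by i).

iii) The test rejects $MA$; let $F$ be the set that it computes. For each $e\notin F$, apply Lemma \ref{farkas} to the fact $MA$ with $R=F$ and $U=\{e\}$. Case i) of the lemma fails, so linear programming finds a weighting $\lambda_e$ as in case ii). In particular $\lambda_e(A)<1/M$. The sum of the $\lambda_e$ is the required model.
\end{proof}

A polylogarithmic factor is out of reach unless P${}={}$NP. Dinur and Safra \cite{DS04} proved that, for every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$ the least number of true variables that satisfy a monotone Boolean formula of size $m$.

\begin{proposition}\label{mmsa}
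For every $\varepsilon>0$, it is NP-hard to approximate $\mu$ for Petri nets within $2^{\log^{1-\varepsilon}M}$.
\end{proposition}
\begin{proof}
Take an atom $s$ and an atom for each subformula. Use the clause $s\from x$ for each variable $x$. For $g=g_1\wedge g_2$, where we may assume $g_1\ne g_2$, use $g_1+g_2\from g_1+g_2+g$. For $g=g_1\vee g_2$ use $g_i\from g_i+g$ for $i=1,2$. The whole formula is the target. Then $\mu(s)$ is the least number of true variables, and $M=O(m)$. Apply the quoted result with $\varepsilon/2$.
\end{proof}

\section{Copies in \LOone: Reachability}
\label{reach}

In \LOone{} a clause $B\from\one$ proves the fact $B$, with no other atoms present. Let $P$ be a flat program without unit clauses. We write $A\to^*B$ if $A$ is provable from $P$ and $B\from\one$, that is, if backchaining from $A$ can produce a finite tree whose leaves are all equal to $B$. We compare this with $NA\to^*NB$.

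Until Proposition \ref{undec} we assume that $P$ has no $\with$. Then $P$ is a Petri net with a set $T$ of $M$ transitions, and $\to^*$ is reachability. We first show that a run can follow a straight line, provided that one head for each transition is in stock at both ends.

\begin{lemma}\label{line}
Let $y\in\Nat^T$ and $Y=\sum_{e:\,y_e>0}H_e$. If a fact $X$ satisfies $X\ge Y$ and $X+\delta(y)\ge Y$, then some run from $X$ fires each $e$ exactly $y_e$ times.
\end{lemma}
\begin{proof}
Schedule the firings of $e$ at the times $0,1/y_e,\dots,(y_e-1)/y_e$, and break ties arbitrarily. When $e$ is due at time $s$, each $f$ with $y_f>0$ has fired $sy_f+\theta_f$ times, where $0\le\theta_f\le1$ and $\theta_e=0$. Since $\delta_f\ge-H_f$, the current marking is
\[
X+s\,\delta(y)+\sum_f\theta_f\delta_f\ \ge\ Y-\sum_f\theta_fH_f\ \ge\ H_e .\qedhere
\]
\end{proof}

\begin{definition}[Outline]
An \emph{outline} for $(A,B)$ consists of a vector $x\in\Nat^T$ with $A+\delta(x)=B$, two linear orders $\prec$ and $\prec'$ on $S=\{e\mid x_e>0\}$, and vectors $p_e,r_e\in\Nat^T$ for $e\in S$, such that:
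\begin{itemize}
\item[-] $p_e$ is supported on $\{f\mid f\prec e\}$, and $A+\delta(p_e)\ge H_e$;
\item[-] $r_e$ is supported on $\{f\mid f\prec' e\}$, and $B-\delta(r_e)\ge D_e$;
\item[-] $p_e+1_e+r_e\le x$.
\end{itemize}
\end{definition}

\begin{lemma}\label{outline}
There is an exponential bound $K$ such that:
\begin{enumerate}
\item[i)] if $A\to^*B$, then $(A,B)$ has an outline whose entries are at most $K$;
\item[ii)] if $(A,B)$ has an outline with vector $x$, then for every $N\ge M$ some run from $NA$ to $NB$ fires each $e$ exactly $Nx_e$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Take a run and let $x$ count its firings. Let $p_e$ count those before the first occurrence of $e$, and $r_e$ those after the last. Let $\prec$ be the order of first occurrences, and $\prec'$ the reverse of the order of last occurrences. This is an outline. With $S$ and the orders fixed, the conditions form an integer linear system, to which the small solution property applies.

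ii) Regard the marking as the sum of $N$ copies, one for each $e\in S$ and $N-|S|$ spare ones. A copy \emph{at position} $y$ contributes $A+\delta(y)$. All copies start at $0$. Put $q_e=x-r_e-1_e$. Then $q_e\ge p_e$, and a copy at $p_e$ or at $q_e$ contributes at least $H_e$. The positions $0$, $q_e+1_e$ and $x$ give nonnegative contributions. We move one copy at a time by Lemma \ref{line}, in three stages.
\begin{itemize}
\item[-] In increasing $\prec$-order, move copy $e$ from $0$ to $p_e$. Each transition $f$ that is used satisfies $f\prec e$, so copy $f$ is at $p_f$ and supplies $H_f$.
\item[-] Move each copy $e$ from $p_e$ to $q_e$, and each spare copy from $0$ to $x$. Before and after each of these moves, every copy $f\in S$ supplies $H_f$.
\item[-] In decreasing $\prec'$-order, let copy $e$ fire $e$, and then move it from $q_e+1_e$ to $x$. Each transition $f$ used in this move satisfies $f\prec'e$, so copy $f$ is still at $q_f$ and supplies $H_f$.
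\end{itemize}
In the end all copies are at $x$.
\end{proof}

\begin{theorem}[Short runs]\label{np}
In a Petri net with $M$ transitions, if $A\to^*B$ and $N\ge M$, then $NB$ is reachable from $NA$ in at most $N\cdot2^{\mathrm{poly}}$ steps. Moreover, some set in NP contains all instances with $A\to^*B$, and only instances with $NA\to^*NB$ for all $N\ge M$.
\end{theorem}
\begin{proof}
By Lemma \ref{outline}; the certificate is an outline with entries at most $K$.
\end{proof}

With a polynomial number of copies there are also short certificates for the negative answer. The idea is to look for an outline over the reals, and to round it by the flatness theorem.

\begin{theorem}[Short refutations]\label{conp}
For Petri nets with $M$ transitions, some set in coNP contains all instances with $A\to^*B$, and only instances with $4M^4A\to^*4M^4B$.
\end{theorem}
\begin{proof}
Call an outline \emph{small} if its entries are at most $K$. We maintain a set $S\subseteq T$ and a polytope $Q$ of vectors supported on $S$, such that $Q$ contains the vector $x$ of every small outline. Initially $S=T$ and $Q=\{x\in[0,K]^T\mid A+\delta(x)=B\}$. There are two kinds of moves.

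\emph{Removing transitions.} Start with $F=\emptyset$. Add $e\in S$ to $F$ whenever there are $x\in Q$ and a real $p\ge0$ supported on $F$ with
\[
p+1_e\le x\qquad\text{and}\qquad A+\delta(p)\ge H_e .
\]
Build $F'$ in the same way from the conditions $r+1_e\le x$ and $B-\delta(r)\ge D_e$. By induction along $\prec$ and $\prec'$, the vector of every small outline is supported on $F\cap F'$. If $F\cap F'\ne S$, replace $S$ by $F\cap F'$ and add to $Q$ the equations $x_e=0$ for the removed transitions.

\emph{Cutting.} Let $u$ be an integer vector along which the width of $Q$ is strictly between $0$ and $1$. Put $c=\lceil\min_{x\in Q}u\cdot x\rceil$. Every integer point of $Q$ satisfies $u\cdot x=c$. Apply Proposition \ref{ft} to $(u,-c)$ with the bound $MK+1$, and add to $Q$ the equations $v_i\cdot(x,1)=0$. They keep all integer points. They also imply $u\cdot x=c$, so $Q$ becomes empty or its dimension drops.

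A \emph{refutation} is a sequence of moves after which the affine hull of $Q$ has no integer point. By Lemma \ref{outline} i), it shows that $B$ is not reachable from $A$. There are at most $2M$ moves. The lengths of the added equations are bounded by a fixed polynomial, so $Q$ and its vertices always have polynomial length.

If a cut is possible, it is possible with a vector $u$ of polynomial length. Indeed, we need $u\cdot(v-v')<1$ for all pairs of vertices and $u\cdot(v-v')>0$ for one fixed pair. After clearing denominators these become non-strict integer inequalities of polynomial length, and the small solution property applies. We allow only such vectors $u$. Refutations can then be checked in polynomial time, so the instances without a refutation form a set in coNP.

It remains to consider such an instance. Make moves for as long as possible. At the end $F=F'=S$, the affine hull of $Q$ contains an integer point, and every nonzero width of $Q$ along an integer vector is at least $1$. Let $\prec$ and $\prec'$ be the orders in which $F$ and $F'$ were built. Let $(x^e,p_e)$ and $(\bar x^e,r_e)$ be the vectors that justified adding $e$. Put
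\[
N=4M^3,\qquad y=\sum_{e\in S}(x^e+\bar x^e),\qquad Q'=y+(N-2|S|)\,Q .
\]
The polytope $Q'$ is contained in $NQ$ and has the same affine hull, which contains an integer point. Its nonzero widths along integer vectors are at least $2M^3>M^{5/2}$. The integer points of the hull form a translate of a direct summand of $\mathbb{Z}^T$, so every integer linear form on this lattice is the restriction of an integer vector. By Proposition \ref{flatness}, applied inside the hull, $Q'$ contains an integer point $x^*$. (If $Q'$ is a single point, this is immediate.) We have $x^*\ge y$ and $NA+\delta(x^*)=NB$, and $x^*$ is supported on $S$.

Round up componentwise, and put
\[
p_e^*=\Bigl\lceil\sum_{f\preceq e}p_f\Bigr\rceil,\qquad r_e^*=\Bigl\lceil\sum_{f\preceq' e}r_f\Bigr\rceil .
\]
The vector $p_e^*$ is supported on $\{f\mid f\prec e\}$. Since $N\ge M$, we have $NA+\delta(\sum_{f\preceq e}p_f)\ge\sum_{f\preceq e}H_f$. Rounding the coordinate $f\prec e$ subtracts at most $H_f$, so $NA+\delta(p_e^*)\ge H_e$. Symmetrically, $r_e^*$ is supported on $\{f\mid f\prec'e\}$ and $NB-\delta(r_e^*)\ge D_e$. Finally, every $g\in S$ satisfies
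\[
x^*_g\ \ge\ y_g\ \ge\ 2+\sum_{f\in S}\bigl((p_f)_g+(r_f)_g\bigr).
\]
As $p_e^*$ and $r_e^*$ vanish at $e$, this gives $p_e^*+1_e+r_e^*\le x^*$. We have built an outline for $(NA,NB)$, and Lemma \ref{outline} ii) yields $MNA\to^*MNB$.
\end{proof}

When $\with$ and $\one$ occur together, copies no longer help. For programs with $\with$, the relation $A\to^*B$ between nonempty facts is undecidable, since it expresses acceptance by the and-branching counter machines of \cite{LMSS92}.

\begin{proposition}\label{undec}
For flat programs with $\with$, no decidable set contains all instances with $A\to^*B$, and only instances with $NA\to^*NB$ for some $N\ge1$.
\end{proposition}
\begin{proof}
Given $P$ and nonempty $A,B$, add new atoms $s,g$ and the clauses $s\from A\with g$ and $B\from g$. If $A\to^*B$ in $P$, then $s\to^*g$.

Suppose that $A\to^*B$ fails, and consider a tree that witnesses $Ns\to^*Ng$. Follow the branch that takes $A$ at the first use of the clause for $s$, and $g$ at all later uses. Until $B\from g$ is used, choose the premises of clauses of $P$ so that the part $X$ over $\Sigma$ violates $X\to^*B$. After the first step, the number of occurrences of $s$ and $g$ is $N-1$ plus the number of uses of $B\from g$. So that clause is used exactly once. At that moment $X\neq B$, and a nonempty part over $\Sigma$ is left. The clauses of $P$ have nonempty conjuncts and cannot erase it. The branch cannot end in $Ng$, a contradiction.
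\end{proof}

\section{Related Works}
\label{related}

The language, the operator $T_P$, the DLP abstraction and the question of its completeness come from \cite{BDM02}. It is well known that {\L}ukasiewicz logic extends affine logic (see \cite{AO14}) and that its validity problem is coNP-complete \cite{Mun87}. For Petri nets our models are inductive half-spaces of the simplest kind, studied in \cite{SSM03,TS15,CF21}. Those papers characterize and synthesize such invariants. Theorem \ref{complete} adds a condition on the behaviour of the net under which one must exist.

The closest results on Petri nets concern the continuous semantics. Fraca and Haddad \cite{FH15} decide in polynomial time whether $NA\to^*NB$ for \emph{some} $N$, and this test is used in \cite{BFHH16} to prune the search for coverability. Balasubramanian, Esparza and Raskin \cite{BER21} show that an exponential $N$ then suffices, and decide whether all large $N$ work. These results do not compare the number of copies with the least one that is needed. Our outlines refine the forward and backward firing conditions of \cite{FH15}, by asking for a whole head where they ask for a positive amount. The test in Theorem \ref{cover} is the familiar removal of dead transitions by the state equation; what is new is its guarantee.

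Condon, Kirkpatrick and Ma\v{n}uch \cite{CKM14} observed that copies can shorten computations. They prove polynomial bounds on the time needed to produce a molecule, for restricted classes of chemical reaction networks. Our bounds are exponential, but they hold for all nets, for exact reachability, and for LO programs with branching.

The analogy that guided us comes from commutative algebra. An upward closed set of facts is a monomial ideal and $\alpha$ takes its radical, so Theorem \ref{dlpcomplete} is an effective Nullstellensatz. Theorem \ref{complete} resembles the theorem of Brian\c{c}on and Skoda \cite{BS74} and its effective form by Hickel \cite{Hic01}, in which a small power of a member of an ideal has a representation of singly exponential degree. We use none of these results.

Several ingredients of the proofs have precedents. Selections play the role of the opponent's memoryless strategies in energy games \cite{BJK10,CDHR10}. Lemma \ref{line} is an elementary rounding argument of Steinitz type; the Steinitz lemma is applied to Petri nets in \cite{BMO22}. Cutting along a flat direction is the method of Lenstra \cite{Len83}.

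\section{Conclusions and Future Work}
\label{conclusions}

We have shown that linear inequalities describe provability in propositional LO up to a number of copies that is linear in the program. This settles the completeness of DLP, and gives approximations of low complexity for coverability and reachability. The guarantees concern replication of the \emph{whole} goal, control tokens included. They say nothing about systems whose safety is lost as soon as a lock is duplicated. Three questions remain open.

\smallskip\noindent
\emph{Fewer copies in Petri nets.} The lower bound of Section \ref{threshold} uses $\with$ to keep the copies apart. Without $\with$ we only have Proposition \ref{mmsa}. We do not know whether a constant number of copies already guarantees runs of exponential length.

\smallskip\noindent
\emph{Reachability.} With $4M^4$ copies there is one separating set in NP and another in coNP. We do not know whether a linear number of copies suffices for the second, or whether some polynomial number allows a test in polynomial time.

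\smallskip\noindent
\emph{First-order programs.} Without function symbols and without quantifiers in goals, our theorems apply to the ground instantiation of a program. Then $M$ counts ground conjuncts. It would be useful to know when a bound in terms of the original clauses holds.

\begin{thebibliography}{99}\small
\bibitem{AP91} J.-M. Andreoli and R. Pareschi. Linear objects: logical processes with built-in inheritance. \emph{New Generation Computing} 9, 1991.
\bibitem{AO14} R. Arthan and P. Oliva. On affine logic and {\L}ukasiewicz logic. arXiv:1404.0570, 2014.
\bibitem{BER21} A. R. Balasubramanian, J. Esparza and M. Raskin. Finding cut-offs in leaderless rendez-vous protocols is easy. \emph{FoSSaCS}, 2021. arXiv:2010.09471.
\bibitem{Bar02} A. Barvinok. \emph{A Course in Convexity}. American Mathematical Society, 2002.
\bibitem{BFHH16} M. Blondin, A. Finkel, C. Haase and S. Haddad. Approaching the coverability problem continuously. \emph{TACAS}, 2016.
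\bibitem{BMO22} M. Blondin, F. Mazowiecki and P. Offtermatt. The complexity of soundness in workflow nets. \emph{LICS}, 2022.
\bibitem{BDM02} M. Bozzano, G. Delzanno and M. Martelli. An effective fixpoint semantics for linear logic programs. \emph{Theory and Practice of Logic Programming} 2, 2002.
\bibitem{BJK10} T. Br\'azdil, P. Jan\v{c}ar and A. Ku\v{c}era. Reachability games on extended vector addition systems with states. \emph{ICALP}, 2010.
\bibitem{BS74} J. Brian\c{c}on and H. Skoda. Sur la cl\^oture int\'egrale d'un id\'eal de germes de fonctions holomorphes en un point de $\mathbb{C}^n$. \emph{C. R. Acad. Sci. Paris S\'er. A} 278, 1974.
\bibitem{CDHR10} K. Chatterjee, L. Doyen, T. A. Henzinger and J.-F. Raskin. Generalized mean-payoff and energy games. \emph{FSTTCS}, 2010.
\bibitem{CF21} P. Chini and F. Furbach. Petri net invariant synthesis. arXiv:2105.03096, 2021.
\bibitem{CKM14} A. Condon, B. Kirkpatrick and J. Ma\v{n}uch. Reachability bounds for chemical reaction networks and strand displacement systems. \emph{Natural Computing} 13, 2014.
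\bibitem{CS14} J.-B. Courtois and S. Schmitz. Alternating vector addition systems with states. \emph{MFCS}, 2014.
\bibitem{CH78} P. Cousot and N. Halbwachs. Automatic discovery of linear restraints among variables of a program. \emph{POPL}, 1978.
\bibitem{CO21} W. Czerwi\'nski and {\L}. Orlikowski. Reachability in vector addition systems is Ackermann-complete. \emph{FOCS}, 2021.
\bibitem{DS04} I. Dinur and S. Safra. On the hardness of approximating label-cover. \emph{Information Processing Letters} 89, 2004.
\bibitem{FH15} E. Fraca and S. Haddad. Complexity analysis of continuous Petri nets. \emph{Fundamenta Informaticae} 137, 2015.
\bibitem{FT87} A. Frank and \'E. Tardos. An application of simultaneous diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.
\bibitem{Hic01} M. Hickel. Solution d'une conjecture de C. Berenstein--A. Yger et invariants de contact \`a l'infini. \emph{Annales de l'Institut Fourier} 51, 2001.
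\bibitem{Len83} H. W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research} 8, 1983.
\bibitem{Ler21} J. Leroux. The reachability problem for Petri nets is not primitive recursive. \emph{FOCS}, 2021.
\bibitem{LS19} J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. \emph{LICS}, 2019.
\bibitem{LMSS92} P. Lincoln, J. Mitchell, A. Scedrov and N. Shankar. Decision problems for propositional linear logic. \emph{Annals of Pure and Applied Logic} 56, 1992.
\bibitem{Lip76} R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
\bibitem{MRL91} J. Minker, A. Rajasekar and J. Lobo. Theory of disjunctive logic programs. In \emph{Computational Logic: Essays in Honor of Alan Robinson}. MIT Press, 1991.
\bibitem{Mun87} D. Mundici. Satisfiability in many-valued sentential logic is NP-complete. \emph{Theoretical Computer Science} 52, 1987.
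\bibitem{Rac78} C. Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theoretical Computer Science} 6, 1978.
\bibitem{SSM03} S. Sankaranarayanan, H. Sipma and Z. Manna. Petri net analysis using invariant generation. In \emph{Verification: Theory and Practice}. Springer, 2003.
\bibitem{Sch86} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{TS15} M. Triebel and J. S\"urmeli. Characterizing stable inequalities of Petri nets. \emph{Petri Nets}, 2015.
\end{thebibliography}

\end{document}
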